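\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\val}[2]{\langle #1,#2\rangle}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\pagestyle{headings}

\title{\textbf{Regular Valuation Algebras and Weighted Set Algebras:\\ Conditional Independence without Idempotency}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kohlas interpreted conditional independence in idempotent information algebras by embedding them into set algebras, and asked whether this extends to non-idempotent valuation algebras. We show that it does for all regular domain-free valuation algebras. Each of them embeds into an algebra of functions with values in a commutative quantale, where extraction is a weighted sum over the blocks of a partition. The embedding can be chosen so that the greatest conditional independence relation of the algebra is exactly independence of the weighted partitions. An embedding which instead preserves joins of domains exists as soon as every valuation is divisible by its extractions. Finite examples show that the two requirements cannot always be met together, and that the induced relation depends on the embedding even in the idempotent case.
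\end{abstract}

\tableofcontents

\section{Introduction and Overview}

Information algebras describe information by two operations, combination and extraction to a domain \citep{kohlas03,kohlas17}. The main result of \citet{kohlas18} concerns algebras with idempotent combination and has three parts. Such an algebra embeds into an algebra of sets. Conditional independence of partitions then induces a relation among the domains, a \textit{quasi-separoid}, which has the combination and extraction properties needed for local computation. Finally, this relation is stated to be the same for all the embeddings considered. The arguments use idempotency throughout, so that they exclude probability potentials and most other numerical calculi. The paper leaves open what happens for non-idempotent \textit{valuation algebras}, and points to regular and separative algebras as the first cases to examine.

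Here the question is answered for regular valuation algebras (Section \ref{sec:Val}), a class which contains all information algebras. Sets are replaced by functions with values in a commutative quantale, that is, a complete semiring with idempotent addition. Saturation is replaced by a weighted sum over a block. In these \textit{weighted set algebras} conditional independence is a factorization of the weights, as in probability theory (Section \ref{sec:Weighted}). A method for constructing embeddings is developed in Section \ref{sec:Method} and applied twice in Section \ref{sec:Emb}. First, every valuation algebra in which each element is divisible by its extractions has an embedding which preserves joins of domains (Theorem \ref{th:Cond}). Second, every regular valuation algebra has an embedding which realizes all its conditional independences at once (Theorem \ref{th:Reg}). No finiteness assumption is made, and the extraction operators need not commute. An algebra with seven elements shows that some hypothesis like divisibility is needed.

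The main result, Theorem \ref{th:Main} in Section \ref{sec:CI}, follows from these two embeddings. For a regular algebra, the greatest quasi-separoid with the combination and extraction properties is induced by an embedding, and it contains the relation induced by any other embedding. This is the form in which uniqueness holds. The stronger uniqueness statement of \citet{kohlas18} fails for an information algebra with five elements. Further, the embeddings of that paper do not always preserve joins of domains, and we show that an embedding inducing the greatest relation sometimes cannot do so. The separative case of the question is not settled here.

The closest earlier results are the set representations of idempotent algebras in \citet{kohlas18} and, for commuting extraction operators, in \citet{kohlasschmid20}. We apply their construction to the idempotents of a regular algebra in Lemma \ref{le:Idem}. Semiring-valued functions are a standard source of valuation algebras \citep{kohlaswilson08}; we go in the opposite direction and construct the semiring from the algebra. Functional representations for the quantifiers of a single variable on lattice-ordered algebras were obtained by repeated amalgamation by \citet{bezh02} and \citet{cintula23}, and our chains of extensions follow this idea. The universes are built step by step, as is usual in algebraic logic \citep{hirsch02}, and the quantale is obtained as in the phase semantics of \citet{girard87}. The new difficulty is to find weights which satisfy the chain rule and all the factorizations simultaneously, without identifying different valuations.

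\section{Valuation Algebras} \label{sec:Val}

\subsection{Domain-free Algebras}

Let $(\Psi;\cdot,1,0)$ be a commutative monoid with a null element $0 \neq 1$, and let $(D;\leq)$ be a join-semilattice of domains. We call $\Psi$ a (domain-free) \textit{valuation algebra} if it carries extraction operators $\epsilon_x : \Psi \to \Psi$, $x \in D$, such that:
\begin{description}
\item[V1] $\epsilon_x 0 = 0$ and $\epsilon_x 1 = 1$,
\item[V2] $\epsilon_x(\epsilon_x\phi \cdot \psi) = \epsilon_x\phi \cdot \epsilon_x\psi$,
\item[V3] $x \leq y$ implies $\epsilon_x\epsilon_y = \epsilon_y\epsilon_x = \epsilon_x$,
\item[V4] every $\psi$ belongs to one of the sets $\Psi_x = \epsilon_x(\Psi)$.
\end{description}
As in \citet{kohlas18}, no independence relation is postulated, and we assume throughout that $\Psi_x \neq \Psi_y$ for $x \neq y$. Each $\Psi_x$ is a submonoid. It is convenient to adjoin a new greatest domain $\top$, with $\epsilon_\top$ the identity, and to write $D^+ = D \cup \{\top\}$.

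\begin{definition}
\textit{Conditionals and Regularity:} The algebra $\Psi$ has conditionals if for all $\psi \in \Psi$ and $x \in D$ there is a $\chi \in \Psi$ with $\psi = \epsilon_x\psi \cdot \chi$. It is regular if for all $\psi$ and $x$ there is a $\chi \in \Psi_x$ with $\psi = \psi \cdot \epsilon_x\psi \cdot \chi$.
\end{definition}

Regularity is the notion of \citet{kohlas03,kohlas17}, and it implies the existence of conditionals. The latter condition is the axiom $\epsilon_x\psi \leq \psi$ of information algebras, with the information order read as divisibility. The information algebras of \citet{kohlas18} are precisely the idempotent valuation algebras with conditionals, and they are regular with $\chi = 1$. Probability potentials on finitely many finite variables, with extraction by averaging over the eliminated variables, form a regular algebra which is not idempotent.

\begin{definition}
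\textit{Independent Triple:} A triple $(a,b,z)$ of elements of $D$ with $z \leq a,b$ is independent if $\epsilon_a\epsilon_b = \epsilon_b\epsilon_a = \epsilon_z$.
\end{definition}

\begin{lemma} \label{le:Meet}
If $(a,b,z)$ is independent and $x \leq a,b$, then $x \leq z$.
\end{lemma}

\begin{proof}
For $w = x \vee z$, V3 gives $\epsilon_w = \epsilon_a\epsilon_b\epsilon_w = \epsilon_z\epsilon_w = \epsilon_z$. Hence $w = z$.
\end{proof}

\subsection{The Idempotents of a Regular Algebra} \label{subsec:Idem}

Let $\Psi$ be regular. For $\psi \in \Psi_x$ there is a $\chi \in \Psi_x$ with $\psi = \psi^2\chi$. By V4, therefore, $\Psi$ is a commutative regular monoid, and so a disjoint union of groups. The group containing $\psi$ has the unit $\psi^0 = \psi\chi$, and the inverse of $\psi$ in it is $\psi^{-1} = \psi\chi^2$. We have $(\phi\psi)^0 = \phi^0\psi^0$, and $\Psi_x$ is closed under $\psi \mapsto \psi^0$ and $\psi \mapsto \psi^{-1}$.

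Let $E$ be the set of idempotents and $\Omega = E \setminus \{0\}$. We identify $e \in E$ with the subset $\{d \in \Omega : de = d\}$ of $\Omega$. Then $0 = \emptyset$, $1 = \Omega$, products of idempotents are intersections, and $e \subseteq e'$ means $ee' = e$. For $e \in E$ and $x \in D^+$ put $\exists_x e = (\epsilon_x e)^0$.

\begin{lemma} \label{le:Idem}
In a regular valuation algebra the following holds.
\begin{enumerate}
\item $\exists_x e$ is the smallest idempotent of $\Psi_x$ containing $e$, and $(\epsilon_x\psi)^0 = \exists_x\psi^0$ for all $\psi$.
\item The operators $\exists_x$ satisfy V1 to V3 on $E$, and $\exists_a\exists_b = \exists_b\exists_a = \exists_z$ for every independent triple $(a,b,z)$.
\item The saturation operator of the equivalence relation on $\Omega$ given by $d \sim_x d'$ iff $\exists_x d = \exists_x d'$ extends $\exists_x$ to all subsets of $\Omega$. Item 2 remains true for these extensions.
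\end{enumerate}
\end{lemma}

\begin{proof}
1.) Regularity gives $\psi^0 \subseteq (\epsilon_x\psi)^0$. If $e' \in \Psi_x$ is an idempotent with $\psi^0 \subseteq e'$, then $e'\psi = \psi$, hence $e'\epsilon_x\psi = \epsilon_x\psi$ by V2, and so $(\epsilon_x\psi)^0 \subseteq e'$. Thus $(\epsilon_x\psi)^0$ is the smallest idempotent of $\Psi_x$ containing $\psi^0$. This proves both claims.

2.) Apply the map $\psi \mapsto \psi^0$ to the corresponding identities for the $\epsilon_x$ and use item 1.

3.) Let $d \in \Omega$. If $d \sim_x d' \subseteq e$, then $d \subseteq \exists_x d' \subseteq \exists_x e$. If $d \subseteq \exists_x e$, then $d' = e \cdot \exists_x d$ satisfies $d' \subseteq e$ and $\exists_x d' = \exists_x d \neq 0$. So the saturation of $e$ is $\exists_x e$. All saturation operators satisfy V1 and V2, and V3 holds because $\sim_y$ refines $\sim_x$ for $x \leq y$. Let $(a,b,z)$ be independent and $d \sim_z d'$. By item 2,
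\begin{equation} \label{eq:Amalg}
d'' = \exists_a d \cdot \exists_b d' \quad \text{satisfies} \quad \exists_a d'' = \exists_a d, \quad \exists_b d'' = \exists_b d'.
\end{equation}
So $\sim_z$ is the relational product of $\sim_a$ and $\sim_b$, in either order.
\end{proof}

We keep the symbol $\exists_x$ for the extension and write $\B_x$ for the field of sets $S \subseteq \Omega$ with $\exists_x S = S$. Thus $\exists_x(S \cap T) = S \cap \exists_x T$ for $S \in \B_x$, and $\B_\top = 2^\Omega$.

\section{Weighted Set Algebras} \label{sec:Weighted}

A \textit{commutative quantale} is a complete lattice $K$ with a commutative monoid operation which distributes over arbitrary joins. We write joins as sums. Examples are $\{0,1\}$ and the max-product semiring $[0,\infty]$.

Let $U$ be a nonempty set with partitions $P_x$, $x \in D$, such that $P_y$ refines $P_x$ whenever $x \leq y$. The blocks of $P_x$ are called $x$-blocks, $[u]_x$ is the one containing $u$, and $\equiv_x$ is the associated equivalence relation. A system of \textit{weights} consists of maps $p_x : U \to K$ such that, with $p_x(S) = \sum_{v \in S} p_x(v)$,
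\begin{description}
\item[W1] $p_x([u]_x) = 1$,
\item[W2] $p_x(u) = p_x([u]_y) \, p_y(u)$ for $x \leq y$.
\end{description}
One should read $p_x(u)$ as the weight of the world $u$, given the answer to question $x$. The conditions are the normalization and the chain rule of conditional probability spaces \citep{renyi55}. The \textit{weighted set algebra} $K^U$ consists of all functions $F : U \to K$, with pointwise multiplication and the operators
\[
(\sigma_x F)(u) = \sum_{v \equiv_x u} p_x(v) F(v).
\]
For $K = \{0,1\}$ and all weights equal to $1$, this is the algebra of subsets of $U$ with intersection and saturation.

\begin{lemma} \label{le:Weighted}
The operators $\sigma_x$ satisfy V1 to V3, and $\sigma_x F = F$ iff $F$ is constant on the $x$-blocks.
\end{lemma}

\begin{proof}
The function $\sigma_x F$ is constant on $x$-blocks, and a factor with this property can be taken out of the sum. Together with W1 this gives everything except $\sigma_x\sigma_y = \sigma_x$ for $x \leq y$. For this identity let $Y$ run through the $y$-blocks in $[u]_x$. By W2,
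\[
(\sigma_x\sigma_y F)(u) = \sum_Y p_x(Y) \sum_{v \in Y} p_y(v)F(v) = (\sigma_x F)(u). \qedhere
\]
\end{proof}

\begin{definition}
\textit{Independence of Weighted Partitions:} Let $z \leq a,b$. We write $P_a \bot P_b \vert P_z$ if all $a$-blocks $A$ and $b$-blocks $B$ contained in a common $z$-block satisfy
\begin{equation} \label{eq:Factor}
A \cap B \neq \emptyset, \qquad p_a(A \cap B) = p_z(B), \qquad p_b(A \cap B) = p_z(A).
\end{equation}
\end{definition}

By W2 this implies the product formula $p_z(A \cap B) = p_z(A)\,p_z(B)$. If all weights are $1$, only the first condition in (\ref{eq:Factor}) remains, which is the usual conditional independence of partitions.

\begin{theorem} \label{th:Sound}
If $P_a \bot P_b \vert P_z$, then $\sigma_a\sigma_b = \sigma_b\sigma_a = \sigma_z$ on all of $K^U$.
\end{theorem}

\begin{proof}
Let $A = [u]_a$, let $B$ run through the $b$-blocks in $[u]_z$, and let $F_B$ be the value of $\sigma_b F$ on $B$. Then
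\[
(\sigma_a\sigma_b F)(u) = \sum_B p_a(A \cap B) F_B = \sum_B p_z(B) F_B = (\sigma_z\sigma_b F)(u) = (\sigma_z F)(u).
\]
The other identity follows by symmetry.
\end{proof}

\begin{definition}
\textit{Embedding:} An embedding of a valuation algebra $\Psi$ into a weighted set algebra is an injective map $f : \Psi \to K^U$ which preserves products, $1$ and $0$, and satisfies $f(\epsilon_x\psi) = \sigma_x f(\psi)$. It is join-preserving if $P_{x \vee y}$ is the coarsest common refinement of $P_x$ and $P_y$ for all $x,y \in D$.
\end{definition}

By Lemma \ref{le:Weighted}, $\psi \in \Psi_x$ iff $f(\psi)$ is constant on the $x$-blocks. So different domains always receive different partitions.

\section{Valuation and Weighted Set Algebras} \label{sec:Method}

Fix a valuation algebra $\Psi$. We first construct the universe and then the quantale. From now on a block is always considered together with its domain, and $X,Y,W,A,B,Z$ denote blocks of the domains $x,y,w,a,b,z$. The $\top$-blocks are the singletons, and $\{v\}$ is written $v$.

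\subsection{Universes} \label{subsec:Univ}

We start with a nonempty well-ordered set of \textit{roots}, no two of which share a block, and add points one at a time. A \textit{request} consists of an independent triple $(a,b,z)$ and two existing points $u \equiv_z u'$. It is \textit{answered} by adding a new point $v$. For each domain $x$, this point joins the $x$-block of $u$ if $x \leq a$, joins the $x$-block of $u'$ if $x \leq b$, and opens a new block otherwise. By Lemma \ref{le:Meet} the first two rules agree where both apply. It remains true that $\equiv_y$ refines $\equiv_x$ for $x \leq y$, and the relations among older points do not change. We call $A = [u]_a$ and $B = [u']_b$ the blocks of the request. The request with $u = u'$ and $a = b = z = x$ is the \textit{simple request} $(u,x)$.

In each application we specify which requests are admitted and how many answers each receives; simple requests are always admitted. The construction runs through rounds $1,2,\ldots$. In each round all admitted requests among the points of earlier rounds are answered, in some well-order, whether or not they were answered before. The resulting universe $U$ is well-ordered, and \textit{every admitted request has answers which come later than any given finite set of points}.

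\begin{lemma} \label{le:Tree}
Suppose that only simple requests are admitted.
\begin{enumerate}
\item If $v \equiv_x v'$ and $v \equiv_y v'$, then $v \equiv_{x \vee y} v'$.
\item If $z < a$ and $z < b$, then some $z$-block contains an $a$-block and a $b$-block which are disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) We use induction on the later of the two points. Let $v'$ precede $v$. Then $v$ is not a root, so it answers some $(u,a)$, and $x,y \leq a$. Hence $v \equiv_{x \vee y} u$, and the induction hypothesis applies to $u$ and $v'$.

2.) Let $v$ answer $(u,z)$, and let $V$ consist of $v$ and its descendants. A new point joins only blocks of its parent, and $v$ joins only blocks of domains $\leq z$. By induction, every block of a domain $x \not\leq z$ is contained in $V$ or disjoint from it. So $[u]_a \cap [v]_b = \emptyset$.
\end{proof}

\subsection{Tests}

Let $M$ be the free commutative monoid on the symbols $\val{u}{\psi}$, for $u \in U$ and $\psi \in \Psi$, and $[Y|X]$, for blocks $Y \subseteq X$ of domains $x \leq y$ in $D^+$. The first symbol stands for the value of $\psi$ at $u$, the second for the weight of $Y$ given $X$. A \textit{monomial} $q \in M$ will be written
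\begin{equation} \label{eq:Mono}
q = \prod_i \val{u_i}{\psi_i} \prod_j [Y_j|X_j].
\end{equation}
A point is \textit{fresh} for $q$ if it comes after all $u_i$ and after the first point of each $Y_j$.

\begin{definition}
\textit{Test:} A subset $C$ of $M$ is a test if T1 to T3 below hold for all $q \in M$. It is a strong test if T4 holds too.
\begin{description}
\item[T1] $q\val{u}{0} \in C$; \ $q\val{u}{1} \in C$ iff $q \in C$; \ $q\val{u}{\psi\chi} \in C$ iff $q\val{u}{\psi}\val{u}{\chi} \in C$.
\item[T2] $q[W|X] \in C$ iff $q[W|Y][Y|X] \in C$.
\item[T3] For $x \in D$ and $u \in X$: \ $q\val{u}{\epsilon_x\psi} \in C$ iff $q[v|X]\val{v}{\psi} \in C$ for all $v \in X$.
\item[T4] For $(a,b,z)$ independent and $A,B \subseteq Z$: \ $q[B|Z] \in C$ iff $q[v|A] \in C$ for all $v \in A \cap B$.
\end{description}
A family of tests is separating if for all $\phi \neq \psi$ there are a point $u$ and a member of the family which contains exactly one of $\val{u}{\phi}$ and $\val{u}{\psi}$.
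\end{definition}

\begin{theorem} \label{th:Tests}
If there is a separating family of tests, then $\Psi$ embeds into a weighted set algebra $K^U$ with the given partitions. If moreover all requests are admitted and all tests of the family are strong, then $P_a \bot P_b \vert P_z$ holds for every independent triple $(a,b,z)$.
\end{theorem}

\begin{proof}
Call two subsets $S,S'$ of $M$ equivalent if
\[
qS \subseteq C \iff qS' \subseteq C
\]
for all $q \in M$ and all $C$ in the family. This equivalence is compatible with arbitrary unions and with elementwise products. So the quotient $K$ of $2^M$ is a commutative quantale, with sums induced by unions. Denote the class of $\{q\}$ by $q$ again, and put
\[
f(\psi)(u) = \val{u}{\psi}, \qquad p_x(v) = [v|X] \quad \text{for } v \in X.
\]
By T1, $f$ preserves products, $1$ and $0$. It is injective since the family is separating. Condition T3 says that
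\[
\val{u}{\epsilon_x\psi} = \sum_{v \in X} [v|X]\val{v}{\psi}.
\]
This is the identity $f(\epsilon_x\psi) = \sigma_x f(\psi)$, and for $\psi = 1$ it gives W1. By T2 and W1 we have $p_x(Y) = \sum_{v \in Y}[v|Y][Y|X] = [Y|X]$, so W2 follows from T2. Finally, T4 says that $p_a(A \cap B) = [B|Z] = p_z(B)$. The triple $(b,a,z)$ gives the symmetric identity, and $A \cap B$ contains the answer to a request.
\end{proof}

\section{Embeddings} \label{sec:Emb}

\subsection{Algebras with Conditionals}

\begin{theorem} \label{th:Cond}
Every valuation algebra with conditionals has a join-preserving embedding into a weighted set algebra.
\end{theorem}

\begin{proof}
Take one root $r$ and admit only simple requests, with one answer in each round. By Lemma \ref{le:Tree} and Theorem \ref{th:Tests}, it suffices to find a separating family of tests.

Let $R$ be the monoid ring of $\Psi$ over $\mathbb{Z}$, with the null element identified with zero, so that $\Psi \setminus \{0\}$ is a basis. The additive extensions of the $\epsilon_x$ satisfy V1 to V3. In particular $\epsilon_x$ is an $R_x$-linear projection onto the subring $R_x = \epsilon_x(R)$.

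We construct an increasing chain of commutative rings and homomorphisms $h_v$ from $R$ into them. At $r$ take $R$ and the identity. Let $v$ answer $(u,x)$, and let $N_{<v}$ be the union of the rings constructed before $v$, regarded as an $R_x$-algebra by $h_u$. The next ring is $N_{<v} \otimes_{R_x} R$, with $h_v(\theta) = 1 \otimes \theta$. The $N_{<v}$-linear map
\[
\rho_v(n \otimes \theta) = n \cdot h_u(\epsilon_x\theta)
\]
is a left inverse of $n \mapsto n \otimes 1$, so $N_{<v}$ is indeed a subring of the next ring. Let $N$ be the union of the chain. By induction, $h_v$ and $h_{v'}$ agree on $R_y$ whenever $v \equiv_y v'$.

For a symbol $[Y|X]$ and any $u \in Y$ define the additive subgroup
\[
L(Y|X) = \{h_u(\theta) : \theta \in R_y, \ \epsilon_x\theta \in \mathbb{Z} \cdot 1\}
\]
of $N$. The product of subgroups is the additive span of the products of their elements, and the empty product is $\mathbb{Z} \cdot 1$. We claim that
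\begin{equation} \label{eq:LinChain}
L(W|Y)\,L(Y|X) = L(W|X).
\end{equation}
If $\theta \in R_w$ and $\theta' \in R_y$ have $\epsilon_y\theta = m$ and $\epsilon_x\theta' = m'$ with integers $m,m'$, then $\epsilon_x(\theta\theta') = \epsilon_x(m\theta') = mm'$. Conversely, if $\theta \in R_w$ and $\epsilon_x\theta \in \mathbb{Z} \cdot 1$, then $\theta = (\theta - \epsilon_y\theta) \cdot 1 + 1 \cdot \epsilon_y\theta$ is a sum of two products of the required kind. This proves (\ref{eq:LinChain}).

For $\phi \in \Psi$ let $C_\phi$ consist of the monomials (\ref{eq:Mono}) with $n(q) \in H(q)$, where
\[
n(q) = \prod_i h_{u_i}(\psi_i), \qquad H(q) = h_r(\phi)\prod_j L(Y_j|X_j).
\]
Then T1 is clear and T2 follows from (\ref{eq:LinChain}). For T3 write $\psi = \epsilon_x\psi \cdot \chi$. By V2, $\epsilon_x\psi = \epsilon_x\psi \cdot \epsilon_x\chi$. So $\theta = 1 + \chi - \epsilon_x\chi$ satisfies $\epsilon_x\theta = 1$ and $\psi = \epsilon_x\psi \cdot \theta$. If $n(q)h_u(\epsilon_x\psi) \in H(q)$, then multiplication by $h_v(\theta)$ gives
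\[
n(q)h_v(\psi) \in H(q)L(v|X) \quad \text{for all } v \in X.
\]
Conversely, suppose this holds for an answer $v$ to $(u,x)$ which is fresh for $q$. Then $n(q)$ and $H(q)$ lie in $N_{<v}$, and applying $\rho_v$ gives $n(q)h_u(\epsilon_x\psi) \in H(q)$. So $C_\phi$ is a test.

Finally, $\val{r}{\psi} \in C_\phi$ iff $\psi \in \mathbb{Z}\phi$, that is, iff $\psi = \phi$ or $\psi = 0$. Hence the family is separating.
\end{proof}

\subsection{Regular Algebras} \label{subsec:Reg}

By Lemma \ref{le:Tree}, the partitions just used satisfy no nontrivial independence. We now let $\Psi$ be regular and admit all requests. Strong tests will be assembled from two parts, one for the groups of $\Psi$ and one for its idempotents.

Every point $u$ receives a \textit{type} $e_u \in \Omega$. There is one root of each type. In each round, a simple request $(u,x)$ gets one answer of each type $e$ with $\exists_x e = \exists_x e_u$. Any other request gets one answer, of type $\exists_a e_u \cdot \exists_b e_{u'}$. By (\ref{eq:Amalg}) and induction, $\exists_x e_u$ depends only on the block $X = [u]_x$, and we denote it by $e_X$. Every request, simple or not, thus has answers of type $e_A e_B$.

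Call $\psi$ \textit{true} at $u$ if $e_u \subseteq \psi^0$. A product is true iff both factors are, and if $\psi$ is true at $u$, then so is $\epsilon_x\psi$. For $\psi \in \Psi_x$, truth at $u$ depends only on $[u]_x$. A monomial (\ref{eq:Mono}) is \textit{void} if some $\psi_i$ is not true at $u_i$.

Until the proof of Theorem \ref{th:Reg} we fix $\phi \neq 0$, let $r$ be the root of type $\phi^0$, and consider only monomials which are not void.

\subsubsection{The Group Part}

For a block $X$ let $G_X = \{\gamma \in \Psi_x : \gamma^0 = e_X\}$. This is a group with unit $e_X$. By Lemma \ref{le:Idem}, $\epsilon_x$ maps $G_Y$ into $G_X$ if $x \leq y$ and $Y \subseteq X$. For $v \in X$ the homomorphism
\begin{equation} \label{eq:Inj}
G_X \to G_v, \quad \gamma \mapsto \gamma e_v, \quad \text{is injective.}
\end{equation}
Indeed, $\gamma e_v = e_v$ implies $\gamma\,\epsilon_x e_v = \epsilon_x e_v$, and $\epsilon_x e_v \in G_X$.

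\begin{lemma} \label{le:Group}
There are an abelian group $N$ and, for each point $u$, a monoid homomorphism $h_u$ from the valuations true at $u$ into $N$, with the following properties. Here $N_{<v}$ is the subgroup generated by the images of the $h_u$ with $u$ before $v$.
\begin{enumerate}
\item If $u \equiv_x v$ and $\psi \in \Psi_x$ is true at $u$, then $h_u(\psi) = h_v(\psi)$.
\item If $u$ is a root, then $h_u$ is injective on $G_u$.
\item Let $v$ answer a request with blocks $A,B$. If $\gamma \in G_v$ and $h_v(\gamma) \in N_{<v}$, then $\gamma = \alpha\beta e_v$ for some $\alpha \in G_A$ and $\beta \in G_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $N$ as the union of a chain. It suffices to define $h_v$ on $G_v$ and to put $h_v(\psi) = h_v(\psi e_v)$. At a root $v$ pass from $N_{<v}$ to $N_{<v} \times G_v$.

Let $v$ answer a request with points $u,u'$ and triple $(a,b,z)$. Let $H \subseteq G_v$ be the subgroup of all $\alpha\beta e_v$ with $\alpha \in G_A$, $\beta \in G_B$. We claim that
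\[
\iota : H \to N_{<v}, \qquad \iota(\alpha\beta e_v) = h_u(\alpha)h_{u'}(\beta)
\]
is well defined. Suppose that $\alpha\beta e_v = e_v$. If the request is simple, then $\alpha\beta = e_A$ by (\ref{eq:Inj}), and the right-hand side is $1$. Otherwise $e_v = e_A e_B$, so $\alpha\beta = e_A e_B$. Applying $\epsilon_a$ gives $\alpha\,\epsilon_z\beta = e_A\,\epsilon_z e_B$. Hence $\alpha = \zeta e_A$ with $\zeta = \epsilon_z e_B \cdot (\epsilon_z\beta)^{-1} \in G_Z$, where $Z = [u]_z$. Now $\zeta\beta e_v = e_v$, so $\zeta\beta = e_B$ by (\ref{eq:Inj}). By item 1 for $u$ and $u'$ we obtain $h_u(\alpha)h_{u'}(\beta) = h_{u'}(\zeta\beta) = 1$, which proves the claim.

The next group is the quotient of $N_{<v} \times G_v$ by $\{(\iota(\eta)^{-1},\eta) : \eta \in H\}$, and $h_v$ is induced by the second factor. The first factor embeds into this quotient, and $h_v(\gamma)$ lies in it exactly if $\gamma \in H$. This gives item 3. If $x \leq a$ and $\psi \in \Psi_x$ is true at $v$, then $\psi e_A \in G_A$ and $h_v(\psi) = h_u(\psi e_A) = h_u(\psi)$. The case $x \leq b$ is the same, and so item 1 is maintained.
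\end{proof}

For a symbol $[Y|X]$ and any $u \in Y$ put
\[
\Gamma(Y|X) = \{h_u(\kappa) : \kappa \in G_Y, \ \epsilon_x\kappa = e_X\}.
\]
Subsets of $N$ are multiplied elementwise. The monomial (\ref{eq:Mono}) is called \textit{balanced} if
\[
\prod_i h_{u_i}(\psi_i) \in h_r(\phi) \prod_j \Gamma(Y_j|X_j).
\]

\begin{lemma} \label{le:Balance}
The following holds for every monomial $q$ which is not void.
\begin{enumerate}
\item $q[W|X]$ is balanced iff $q[W|Y][Y|X]$ is.
\item Let $u,v \in X$ and $e_v = \psi^0 e_X$. If $q\val{u}{\epsilon_x\psi}$ is balanced, then so is $q[v|X]\val{v}{\psi}$. The converse holds if $v$ answers $(u,x)$ and is fresh for $q$.
\item Let $(a,b,z)$ be independent, $v \in A \cap B \subseteq Z$ and $e_v = e_A e_B$. If $q[B|Z]$ is balanced, then so is $q[v|A]$. The converse holds if $v$ answers a request with blocks $A,B$ and is fresh for $q$.
\end{enumerate}
\end{lemma}

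\begin{proof}
1.) Let $\kappa_1 \in G_W$ and $\kappa_2 \in G_Y$ with $\epsilon_y\kappa_1 = e_Y$ and $\epsilon_x\kappa_2 = e_X$. Then $\kappa = \kappa_1\kappa_2 \in G_W$ has $\epsilon_y\kappa = \kappa_2$, hence $\epsilon_x\kappa = e_X$. Every $\kappa \in G_W$ with $\epsilon_x\kappa = e_X$ arises in this way, from $\kappa_2 = \epsilon_y\kappa$ and $\kappa_1 = \kappa\kappa_2^{-1}$. So $\Gamma(W|X) = \Gamma(W|Y)\Gamma(Y|X)$.

2.) The element $\kappa = \psi(\epsilon_x\psi)^{-1}e_X$ lies in $G_v$ and satisfies $\epsilon_x\kappa = e_X$ and $h_v(\psi) = h_u(\epsilon_x\psi)h_v(\kappa)$. This gives the first claim. For the converse we are given an equation
\[
n\,h_u(\epsilon_x\psi)\,h_v(\kappa) = m\,h_v(\kappa'),
\]
where $n = \prod_i h_{u_i}(\psi_i)$, $m \in h_r(\phi)\prod_j\Gamma(Y_j|X_j)$, $\kappa' \in G_v$ and $\epsilon_x\kappa' = e_X$. Since $v$ is fresh, $n,m \in N_{<v}$. By Lemma \ref{le:Group}, $\kappa' = \alpha\kappa$ with $\alpha \in G_X$. Applying $\epsilon_x$ shows $\alpha = e_X$. Hence $\kappa' = \kappa$, and this factor cancels.

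3.) If $\beta \in G_B$ and $\epsilon_z\beta = e_Z$, then $\beta e_A \in G_v$ and $\epsilon_a(\beta e_A) = e_A$. So $\Gamma(B|Z) \subseteq \Gamma(v|A)$. For the converse, freshness implies that the element $h_v(\kappa)$ used from $\Gamma(v|A)$ lies in $N_{<v}$. So $\kappa = \alpha\beta$ with $\alpha \in G_A$, $\beta \in G_B$. From $e_A = \epsilon_a\kappa = \alpha\,\epsilon_z\beta$ we get $\kappa = e_A\,\beta(\epsilon_z\beta)^{-1}$, and therefore $h_v(\kappa) \in \Gamma(B|Z)$.
\end{proof}

\subsubsection{The Idempotent Part}

Lemma \ref{le:Balance} controls only those terms in T3 and T4 whose point $v$ has the right type. We now introduce a grading under which all other terms are negligible. It is based on propagating constraints between points, in the manner of arc consistency \citep{mackworth77}.

A \textit{store} is a family $c = (c_u)_{u \in U}$ of filters in $2^\Omega$, proper or not, such that $c_u \cap \B_x$ depends only on the block $X = [u]_x$. We denote this intersection by $c_X$. Stores are ordered by pointwise inclusion and are closed under intersections. So any set of requirements of the form $S \in c_Y$, with $S \in \B_y$, has a least solution. An example is the store $\omega$ of the types, $\omega_u = \{S : e_u \subseteq S\}$.

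\begin{lemma} \label{le:Store}
Let $v$ answer a request with blocks $A,B$. Let $c$ be a store and $\mathcal{F}$ a filter with $\mathcal{F} \cap \B_a = c_A$ and $\mathcal{F} \cap \B_b = c_B$. Then there is a store which agrees with $c$ at all points before $v$ and equals $\mathcal{F}$ at $v$.
\end{lemma}

\begin{proof}
The point $v$ shares with earlier points only blocks of domains below $a$ or $b$. So the condition on a store holds for the points up to and including $v$. We continue by recursion. At a later point, with triple $(a',b',z')$ and blocks $A',B'$, let $\mathcal{G} \subseteq \B_{a'}$ and $\mathcal{H} \subseteq \B_{b'}$ be the filters already assigned to $A'$ and $B'$. They agree on $\B_{z'}$. Take the filter generated by both. If $S \in \B_{a'}$ contains $S_1 \cap S_2$ with $S_1 \in \mathcal{G}$ and $S_2 \in \mathcal{H}$, then $S$ contains $\exists_{a'}(S_1 \cap S_2) = S_1 \cap \exists_{z'}S_2 \in \mathcal{G}$. So the new filter meets $\B_{a'}$ in $\mathcal{G}$, and likewise $\B_{b'}$ in $\mathcal{H}$.
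\end{proof}

A \textit{kernel} for $[Y|X]$ is a set $T \in \B_y$ with $e_Y \subseteq T$ and $\exists_x T = \Omega$. For instance, $\Omega$ is a kernel. A kernel $T \in c_Y$ is \textit{exact} in the store $c$ if every $S \in c_Y$ contains $S' \cap T$ for some $S' \in c_X$. In particular, $T$ is exact in $\omega$ iff $e_X \cap T = e_Y$.

\begin{definition}
\textit{Grade:} A choice for the monomial (\ref{eq:Mono}) selects a kernel $T_j$ for each factor $[Y_j|X_j]$. Its store is the least store $c$ with $\phi^0 \in c_r$ and $T_j \in c_{Y_j}$ for all $j$. The choice
\begin{enumerate}
\item is overdetermined if some $T_j$ is not exact in $c$,
\item is slack if some $T_j$ is not exact in $\omega$,
\item covers if $\psi_i^0 \in c_{u_i}$ for all $i$.
\end{enumerate}
It has grade $0$ if it is overdetermined, or if it covers and is slack. Otherwise it has grade $1$ if it covers, and grade $2$ if it does not. The grade $\ell(q)$ is the least grade of a choice for $q$.
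\end{definition}

The store of a choice is always contained in $\omega$. The next three lemmas correspond to T2, T3 and T4.

\begin{lemma} \label{le:Grade2}
$\ell(q[W|X]) = \ell(q[W|Y][Y|X])$.
\end{lemma}

\begin{proof}
Let $T_1$ and $T_2$ be kernels for $[W|Y]$ and $[Y|X]$. Then $T = T_1 \cap T_2$ has $\exists_y T = T_2$ and is a kernel for $[W|X]$. Every kernel $T$ for $[W|X]$ arises in this way, from $T_2 = \exists_y T$ and $T_1 = T \cup (\Omega \setminus T_2)$. Corresponding choices have the same store. So it suffices to show that, in a store $c$ with $T \in c_W$, the kernel $T$ is exact iff both $T_1$ and $T_2$ are.

If both are exact, apply the definition twice. Let $T$ be exact. Any $S \in c_W$ contains $(S' \cap T_2) \cap T_1$ for some $S' \in c_X$, and $S' \cap T_2 \in c_Y$. So $T_1$ is exact. If moreover $S \in c_Y$, then $S$ contains $\exists_y(S' \cap T) = S' \cap T_2$. So $T_2$ is exact.
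\end{proof}

\begin{lemma} \label{le:Grade3}
Let $u,v \in X$, let $\psi$ be true at $v$, and put $q_1 = q\val{u}{\epsilon_x\psi}$ and $q_2 = q[v|X]\val{v}{\psi}$.
\begin{enumerate}
\item $\ell(q_2) \leq \ell(q_1)$. If $\ell(q_1) \leq 1$ and $e_v \neq \psi^0 e_X$, then $\ell(q_2) = 0$.
\item If $v$ answers $(u,x)$, is fresh for $q$ and has type $\psi^0 e_X$, then $\ell(q_2) = \ell(q_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) An overdetermined choice for $q_1$ is extended by the kernel $\Omega$. This does not change the store, so the extension is overdetermined. A covering choice is extended by the kernel $T = \psi^0 \cup (\Omega \setminus \exists_x\psi^0)$. The new store contains the old one, and at $v$ it contains $\exists_x\psi^0 \cap T = \psi^0$. So the extension covers. It is slack if the old choice was. It is also slack if $e_v$ differs from $e_X \cap T = \psi^0 e_X$.

2.) Consider a choice for $q_2$, with store $c'$ and kernel $T$ for $[v|X]$. Omitting $T$ gives a choice for $q_1$, with store $c \subseteq c'$. Let $\mathcal{F}$ be the filter generated by $c_X$ and $T$. Since $\exists_x T = \Omega$, we have $\mathcal{F} \cap \B_x = c_X$. As $v$ is fresh, the store given by Lemma \ref{le:Store} meets all the requirements defining $c'$. Hence $c'$ agrees with $c$ before $v$, and $c'_v = \mathcal{F}$. So $T$ is exact in $c'$, and if the choice for $q_2$ is overdetermined, then so is the one for $q_1$.

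Suppose the choice for $q_2$ covers. Then $S \cap T \subseteq \psi^0$ for some $S \in c_X$. Hence $S \subseteq \exists_x\psi^0$, and the choice for $q_1$ covers. Further $e_X \subseteq S$, so $e_X \cap T \subseteq \psi^0 e_X = e_v$ and $T$ is exact in $\omega$. If the choice for $q_2$ is slack, this is therefore due to another kernel. In all cases the grade does not increase when $T$ is omitted.
\end{proof}

The next lemma is the central step. A kernel for $[v|A]$ may tie $B$ to $A$, while the other kernels tie $A$ to $B$. We have to imitate this feedback by a kernel which does not involve $A$.

\begin{lemma} \label{le:Grade4}
Let $(a,b,z)$ be independent and $v \in A \cap B \subseteq Z$. Put $q_1 = q[B|Z]$ and $q_2 = q[v|A]$.
\begin{enumerate}
\item $\ell(q_2) \leq \ell(q_1)$. If $\ell(q_1) \leq 1$ and $e_v \neq e_A e_B$, then $\ell(q_2) = 0$.
\item If $v$ answers a request with blocks $A,B$, is fresh for $q$ and has type $e_A e_B$, then $\ell(q_2) = \ell(q_1)$.
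\end{enumerate}
\end{lemma}

\begin{proof}
1.) A kernel $Q$ for $[B|Z]$ is also a kernel for $[v|A]$, because $\exists_a Q = \exists_z Q = \Omega$. So a choice for $q_1$ is a choice for $q_2$ with the same store. Suppose that $Q$ is exact for $[v|A]$ in some store $c$. Any $S \in c_B$ then contains $S' \cap Q$ with $S' \in c_A$, and hence contains $\exists_b(S' \cap Q) = \exists_z S' \cap Q$. So $Q$ is exact for $[B|Z]$ in $c$. Overdetermined and slack choices for $q_1$ therefore remain so for $q_2$. Finally, if $Q$ is exact for $[v|A]$ in $\omega$, then $e_v = e_A \cap Q \supseteq e_A e_B$, hence $e_v = e_A e_B$.

2.) We must show $\ell(q_1) \leq \ell(q_2)$, and may assume that no choice for $q_1$ is overdetermined. Fix a choice for $q_2$, with store $c'$, kernel $T$ for $[v|A]$, and kernels $T_j$ for the factors of $q$. For a kernel $Q$ for $[B|Z]$, let $c^Q$ be the store of the choice $(T_j,Q)$ for $q_1$. By assumption, $Q$ and all $T_j$ are exact in $c^Q$. Note that $Q' \subseteq Q$ implies $c^Q \subseteq c^{Q'}$.

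Let $c^*$ be the least store with $\phi^0 \in c^*_r$ and $T_j \in c^*_{Y_j}$ which is closed under the rule
\begin{equation} \label{eq:Rule}
S \in c^*_A \ \Longrightarrow\ \exists_b(S \cap T) \in c^*_B.
\end{equation}
Since $c'$ has these properties, $c^* \subseteq c'$. Call a kernel $Q$ for $[B|Z]$ \textit{good} if $Q \in c^*_B$ and $S_0 \cap T \subseteq Q$ for some $S_0 \in c^Q_A$. The kernel $\Omega$ is good, and $c^Q \subseteq c^*$ for every good $Q$.

\textit{Refinement.} Let $Q$ be good, with $S_0$ as above, and let $S \in c^Q_A$. We find a good $Q' \subseteq Q$ with $\exists_b(S \cap T) \in c^{Q'}_B$. Put $S_1 = S \cap S_0$ and
\[
Q' = \exists_b(S_1 \cap T) \cup (Q \setminus \exists_z S_1).
\]
Then $Q' \in \B_b$, and $Q' \subseteq Q$ since $S_1 \cap T \subseteq Q \in \B_b$. From $e_v \subseteq S_1 \cap T$ we get $e_B \subseteq Q'$. Further
\[
\exists_z(S_1 \cap T) = \exists_z\exists_a(S_1 \cap T) = \exists_z S_1, \qquad \exists_z(Q \setminus \exists_z S_1) = \Omega \setminus \exists_z S_1,
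\]
so $\exists_z Q' = \Omega$ and $Q'$ is a kernel. It lies in $c^*_B$ by (\ref{eq:Rule}), and it contains $S_1 \cap T$, where $S_1 \in c^{Q'}_A$. So it is good. Finally $c^{Q'}_B$ contains $Q' \cap \exists_z S_1$, which is a subset of $\exists_b(S \cap T)$.

\textit{Approximation.} Say that $S$ is forced at $u$ if every good $Q$ contains a good $Q'$ with $S \in c^{Q'}_u$. By shrinking $Q$ twice we see that the sets forced at $u$ form a filter. These filters form a store. It contains $\phi^0$ at $r$ and the $T_j$ at $Y_j$, and by the refinement step it is closed under (\ref{eq:Rule}). So it contains $c^*$. Starting from $Q = \Omega$ and shrinking finitely often, we conclude:
\begin{quote}
$(*)$ \ Any finitely many relations $S \in c^*_u$ hold simultaneously in $c^Q$ for some good $Q$.
\end{quote}

\textit{Comparison.} Since $c^Q \subseteq c^*$ for good $Q$, it follows from $(*)$ that all $T_j$ are exact in $c^*$. Let $\mathcal{F}$ be the filter generated by $c^*_A$ and $T$. Then $\mathcal{F} \cap \B_a = c^*_A$ because $\exists_a T = \Omega$, and $\mathcal{F} \cap \B_b \subseteq c^*_B$ by (\ref{eq:Rule}). Conversely, let $S \in c^*_B$ and take a good $Q$ with $S \in c^Q_B$. As $Q$ is exact in $c^Q$, there is an $S' \in c^Q_Z$ with
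\[
S \supseteq S' \cap Q \supseteq S' \cap S_0 \cap T.
\]
Here $S' \cap S_0 \in c^*_A$, so $S \in \mathcal{F}$. Thus Lemma \ref{le:Store} applies to $c^*$ and $\mathcal{F}$. As $v$ is fresh, the resulting store meets all the requirements defining $c'$. Hence $c'$ agrees with $c^*$ before $v$, and $c'_v = \mathcal{F}$. In particular the choice for $q_2$ is not overdetermined.

If this choice does not cover, its grade is $2$ and there is nothing to prove. If it covers, then by $(*)$ the choice $(T_j,Q)$ covers for some good $Q$. We have $e_A \cap T \subseteq S_0 \cap T \subseteq Q$. So if $Q$ is exact in $\omega$, then $e_A \cap T \subseteq e_A \cap e_Z \cap Q = e_A e_B = e_v$, and $T$ is exact in $\omega$ too. Hence, if the choice for $q_2$ is slack, so is $(T_j,Q)$. This proves $\ell(q_1) \leq \ell(q_2)$.
\end{proof}

\subsubsection{The Representation Theorem}

\begin{theorem} \label{th:Reg}
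Every regular valuation algebra has an embedding into a weighted set algebra such that, for all $z \leq a,b$ in $D$,
\[
P_a \bot P_b \vert P_z \quad \text{if and only if} \quad \epsilon_a\epsilon_b = \epsilon_b\epsilon_a = \epsilon_z.
\]
\end{theorem}

\begin{proof}
Let $C_0$ be the set of void monomials. For $\phi \neq 0$ let $C_\phi$ consist of the void monomials, those of grade $0$, and those of grade $1$ which are balanced, where grade and balance refer to $\phi$. We show that all these sets are strong tests. The conditions are trivial for void $q$, so assume that $q$ is not void.

T1 holds because $0$ is true nowhere, the $h_u$ are homomorphisms and the $c_u$ are filters. T2 follows from Lemmas \ref{le:Balance} and \ref{le:Grade2}.

Consider T3. If $\epsilon_x\psi$ is not true at $u$, then $\psi$ is true at no point of $X$, and all monomials involved are void. Otherwise $\exists_x(\psi^0 e_X) = e_X$, so $(u,x)$ has an answer $v_0$ of type $\psi^0 e_X$ which is fresh for $q$. For $C_0$ both sides of T3 are then false. For $C_\phi$, suppose that $q\val{u}{\epsilon_x\psi} \in C_\phi$ and let $v \in X$. If $\psi$ is not true at $v$, then $q[v|X]\val{v}{\psi}$ is void. If $\psi$ is true at $v$ and $e_v \neq \psi^0 e_X$, this monomial has grade $0$ by Lemma \ref{le:Grade3}. If $e_v = \psi^0 e_X$, the grade does not increase and balance is preserved by Lemma \ref{le:Balance}. So it lies in $C_\phi$ in every case. Conversely, for $v = v_0$ the two monomials have the same grade, and one is balanced iff the other is. This proves T3.

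For T4 take an answer $v_0$ of type $e_A e_B$ to a request with blocks $A,B$, fresh for $q$. For $C_0$ both sides are false. If $q[B|Z] \in C_\phi$ and $v \in A \cap B$, then Lemmas \ref{le:Grade4} and \ref{le:Balance} show that $q[v|A]$ has grade $0$ when $e_v \neq e_A e_B$, and that it inherits membership in $C_\phi$ when $e_v = e_A e_B$. The same lemmas give the converse at $v_0$.

The family is separating. Let $\phi \neq \psi$. After exchanging them if necessary, either $\phi^0 \not\subseteq \psi^0$ or $\phi^0 = \psi^0$, and in both cases $\phi \neq 0$. Let $r$ be the root of type $\phi^0$. In the first case $C_0$ contains $\val{r}{\psi}$ but not $\val{r}{\phi}$. In the second case both monomials have grade $1$, since the only choice is the empty one and it covers. Only $\val{r}{\phi}$ is balanced, because $h_r$ is injective on $G_r$. So $C_\phi$ separates them.

Theorem \ref{th:Tests} now gives the embedding and the implication from right to left. The other implication follows from Theorem \ref{th:Sound} and the injectivity of the embedding.
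\end{proof}

If $\Psi$ is idempotent, then $\phi = \phi^0$ and the single test $C_0$ is separating. It gives $K = \{0,1\}$ with all weights equal to $1$. So for information algebras the construction returns an embedding into an ordinary set algebra.

\subsection{Limits of the Representation}

Some hypothesis is needed in Theorem \ref{th:Cond}. Let $\Psi = \{1,\theta,\psi,\psi',\gamma,\gamma',0\}$, where $\theta^2 = 1$, multiplication by $\theta$ exchanges $\psi$ and $\psi'$ and fixes $\gamma$ and $\gamma'$, and all products of two elements from $\{\psi,\psi',\gamma,\gamma'\}$ are $0$. Let $D$ be a chain $x < y$ and $\epsilon_y$ the identity. Let $\epsilon_x$ fix $1,\gamma,\gamma',0$ and send $\theta,\psi,\psi'$ to $1,\gamma,\gamma'$ respectively. Then V1 to V4 hold.

Suppose $f$ were an embedding. For $v \equiv_x u$ we have $p_x(v)f(\psi)(v) \leq f(\gamma)(v)$. Multiplication by $f(\theta)(v)$ gives
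\[
p_x(v)f(\psi')(v) \leq f(\gamma)(v) = f(\gamma)(u).
\]
Summing over $v$ yields $f(\gamma') \leq f(\gamma)$. By symmetry $f(\gamma') = f(\gamma)$, a contradiction. So this algebra has no embedding into a weighted set algebra.

The weights cannot be omitted either. The subalgebra $\{1,\theta,0\}$ is regular. If all weights were $1$, we would have $f(\theta) \leq \sigma_x f(\theta) = 1$. Multiplication by $f(\theta)$ would give $1 \leq f(\theta)$, hence $f(\theta) = f(1)$.

\section{Conditional Independence} \label{sec:CI}

\subsection{Quasi-Separoids}

Following \citet{kohlas17}, a ternary relation $x \bot y \vert z$ on $D$ is a \textit{quasi-separoid} if
\begin{description}
\item[C1] $x \bot y \vert y$,
\item[C2] $x \bot y \vert z$ implies $y \bot x \vert z$,
\item[C3] $x \bot y \vert z$ and $w \leq y$ imply $x \bot w \vert z$,
\item[C4] $x \bot y \vert z$ implies $x \bot y \vee z \vert z$.
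\end{description}
This weakens the separoids of \citet{dawid01}. The relation has the \textit{combination property} and the \textit{extraction property}, respectively, if $x \bot y \vert z$ implies
\[
\epsilon_z(\phi\psi) = \epsilon_z\phi \cdot \epsilon_z\psi \qquad \text{and} \qquad \epsilon_y\phi = \epsilon_y\epsilon_z\phi
\]
for all $\phi \in \Psi_x$ and $\psi \in \Psi_y$. We compare three relations, the last of which belongs to an embedding $f$:
\begin{align*}
x \bot_0\, y \vert z &\quad\text{iff}\quad x \leq z \text{ or } y \leq z, \\
x \bot_\Psi\, y \vert z &\quad\text{iff}\quad (x \vee z, y \vee z, z) \text{ is independent}, \\
x \bot_f\, y \vert z &\quad\text{iff}\quad P_{x \vee z} \bot P_{y \vee z} \vert P_z.
\end{align*}
For an ordinary set algebra, $x \bot_f\, y \vert z$ says that for $u \equiv_z u'$ there is a $v$ with $u \equiv_{x \vee z} v$ and $u' \equiv_{y \vee z} v$. This is the condition used in \citet[Section 7.2]{kohlas18}.

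The following lemma is elementary, and we claim no novelty for it. Describing independence by compositions of operators is customary for conditional expectations, and as far as we recall Kohlas adopts it in a revised version of \citet{kohlas17}.

\begin{lemma} \label{le:Greatest}
In every valuation algebra, $\bot_\Psi$ is a quasi-separoid with the combination and extraction properties. It contains every quasi-separoid with the extraction property.
\end{lemma}

\begin{proof}
Put $a = x \vee z$ and $b = y \vee z$. C1 follows from V3, and C2 and C4 are immediate. Let $(a,b,z)$ be independent. For $z \leq b' \leq b$ we have $\epsilon_a\epsilon_{b'} = \epsilon_a\epsilon_b\epsilon_{b'} = \epsilon_z$, and likewise in the other order, which gives C3. For $\phi \in \Psi_x$ and $\psi \in \Psi_y$,
\[
\epsilon_z(\phi\psi) = \epsilon_z(\phi \cdot \epsilon_a\psi) = \epsilon_z(\phi \cdot \epsilon_z\psi) = \epsilon_z\phi \cdot \epsilon_z\psi, \qquad \epsilon_y\phi = \epsilon_y\epsilon_b\epsilon_a\phi = \epsilon_y\epsilon_z\phi.
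\]
In any quasi-separoid, $x \bot y \vert z$ implies $a \bot b \vert z$ and $b \bot a \vert z$. The extraction property then gives $\epsilon_b\epsilon_a = \epsilon_b\epsilon_z\epsilon_a = \epsilon_z$, and in the same way $\epsilon_a\epsilon_b = \epsilon_z$.
\end{proof}

\subsection{Conditional Independence in Valuation Algebras}

We can now state the main result.

\begin{theorem} \label{th:Main}
Let $\Psi$ be a valuation algebra.
\begin{enumerate}
\item For every embedding $f$ into a weighted set algebra, $\bot_f$ is a quasi-separoid with the combination and extraction properties, and $\bot_0 \subseteq \bot_f \subseteq \bot_\Psi$.
\item If $\Psi$ has conditionals, then there is a join-preserving embedding with $\bot_f = \bot_0$.
\item If $\Psi$ is regular, then there is an embedding with $\bot_f = \bot_\Psi$.
\end{enumerate}
In particular, a regular algebra has a greatest induced relation, and this is the greatest quasi-separoid with the combination and extraction properties. All its embeddings induce the same relation if and only if $\bot_\Psi = \bot_0$.
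\end{theorem}

\begin{proof}
1.) For $b = z$, condition (\ref{eq:Factor}) follows from W1, which gives C1. C2 and C4 are immediate. For C3 let $P_a \bot P_b \vert P_z$ and $z \leq b' \leq b$. Take an $a$-block $A$ and a $b'$-block $B'$ in a common $z$-block, and let $B$ run through the $b$-blocks in $B'$. Then $A \cap B' \neq \emptyset$, and by W1 and W2
\[
p_a(A \cap B') = \sum_B p_z(B) = p_z(B'), \qquad p_{b'}(A \cap B') = \sum_B p_{b'}(B)\,p_b(A \cap B) = p_z(A).
\]
So $\bot_f$ is a quasi-separoid. It contains $\bot_0$ by C1 to C3. It is contained in $\bot_\Psi$ by Theorem \ref{th:Sound}, and so it has both properties by Lemma \ref{le:Greatest}.

2.) Take the embedding constructed for Theorem \ref{th:Cond} and apply item 2 of Lemma \ref{le:Tree}.

3.) This is Theorem \ref{th:Reg}.
\end{proof}

\subsection{Two Idempotent Examples}

The induced relation depends on the embedding even within the framework of \citet{kohlas18}. There an information algebra is ordered by $\phi \leq \psi$ iff $\phi\psi = \psi$. It is represented on any \textit{strongly order-generating} set $U \subseteq \Psi \setminus \{0\}$, with $\alpha \equiv_x \beta$ iff $\epsilon_x\alpha = \epsilon_x\beta$. This means that every $\psi \neq 0$ is the infimum of the elements of $U$ above it, and that for $\alpha \in U$ with $\epsilon_x\alpha \geq \epsilon_x\psi$ there is a $\gamma \in U$ with $\gamma \equiv_x \alpha$ and $\gamma \geq \psi$.

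Let $\Psi = \{1,\pi_1,\pi_2,\pi_1\pi_2,0\}$ be the free idempotent commutative monoid on two generators, with a null element adjoined. Let $D$ be the lattice of subsets of $\{1,2\}$, and let $\epsilon_x$ delete the factors $\pi_i$ with $i \notin x$. The set $U = \{\pi_1,\pi_2,\pi_1\pi_2\}$ is strongly order-generating, since $1 = \inf U$ and $\gamma = \alpha\psi$ always serves. So is $\Psi \setminus \{0\}$, and both embeddings are join-preserving. On $\Psi \setminus \{0\}$ the partitions $P_{\{1\}}$ and $P_{\{2\}}$ are independent given the one-block partition $P_\emptyset$. On $U$ they are not, because they have the disjoint blocks $\{\pi_2\}$ and $\{\pi_1\}$. So the two induced relations differ. What the argument in \citet[Section 7.2]{kohlas18} proves is that the relation induced on $U$ is contained in the one induced on $\Psi \setminus \{0\}$, and this is the statement which Theorem \ref{th:Main} extends.

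The second example shows that the embedding in item 3 of Theorem \ref{th:Main} cannot be required to preserve joins. Let $\Psi$ consist of the subsets of $\{0,1\}^3$, with intersection and cylindrification. Let $D$ consist of the sets of coordinates
\[
z = \emptyset, \quad a = \{1\}, \quad w = \{2\}, \quad b = \{2,3\}, \quad t = \{1,2,3\},
\]
ordered by inclusion. Then $a \vee w = t$ in $D$, and $(a,b,z)$ is independent. Suppose a join-preserving embedding had $P_a \bot P_b \vert P_z$, and let $u \equiv_w u'$. There is a $v$ with $v \equiv_a u$ and $v \equiv_b u'$. Then also $v \equiv_w u$, hence $v \equiv_t u$, and so $u \equiv_b u'$. Thus $P_w = P_b$, which is impossible. By (\ref{eq:Amalg}), the set representation on $\Psi \setminus \{0\}$ does satisfy $P_a \bot P_b \vert P_z$. So it does not preserve joins, contrary to what is stated in \citet[Section 5.1]{kohlas18}.

\section{Conclusion}

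The interpretation of conditional independence by partitions extends from information algebras to all regular valuation algebras, once the worlds carry weights in a commutative quantale. Extraction then becomes a conditional expectation. The greatest relation with the combination and extraction properties becomes the factorization (\ref{eq:Factor}) of conditional weights. It is unique as the greatest of the relations induced by embeddings, while other embeddings may induce less. For the existence of an embedding alone, it is enough that every valuation is divisible by its extractions.

The quantales and universes constructed here depend on the algebra and are in general infinite, and no representation by real numbers is claimed. Two questions remain. We do not know whether Theorem \ref{th:Reg} holds for all algebras with conditionals. Nor do we know whether it holds for all separative algebras \citep{kohlas17}. There the quotients $\psi(\epsilon_x\psi)^{-1}$ exist only in an extension of the monoid, on which extraction need not be defined everywhere, and the proof of Lemma \ref{le:Balance} does not apply.

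\end{document}
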